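# A Folk Theorem for Fictitious Play with Bounded Memory, Mistakes, and Optional Side Payments

Claude

*Autonomous unpublished manuscript*

We study agents who play approximate best replies to weighted frequencies of past play and occasionally make mistakes. Memory is long, and the weights come from bounded, nonincreasing forgetting curves with finite means. We enlarge a finite game by optional variants of its actions, and require the side payments actually made to be arbitrarily small in absolute average. We then determine which outcome distributions average behavior can be made to approximate, from every initial history and for every sufficiently accurate reply rule. They are exactly those satisfying the coarse correlated equilibrium inequalities of the agents whose curves are geometrically infinitely divisible. No curve with bounded support is of this kind, so with bounded memory every distribution is attainable. With equal weights there are symmetric two player games in which each agent can guarantee almost the highest payoff but earns almost the lowest. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

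## 1. INTRODUCTION

Equilibrium is often defended as the long run result of learning. When play does not settle down, one may still hope that its time average obeys some equilibrium restriction.

Canning [3] showed that bounded memory and mistakes give this average a unique limit, independent of the initial history. He left the characterization of the limit open, and asked what happens in games as memory becomes long. Kandori, Mailath, and Rob [11] and Young [19] identify the limit when unperturbed play settles into a convention. For general games, results such as those of Hurkens [9] say which actions survive, but not how often they are played.

There is a natural conjecture. Smooth fictitious play with perfect memory does almost as well as any fixed action, so its average is close to a coarse correlated equilibrium (Fudenberg and Levine [6]). A weighted form of this property holds for geometric forgetting [7]. Zapechelnyuk [21] and Schneider and Vodrahalli [17], the closest work to ours, show that it can fail for natural rules with a finite window. Their examples, however, need an adversary who arranges the observations. When everyone is learning, and mistakes erase any contrived initial condition, one might expect long memory to restore equilibrium.

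We show that it does not, and determine exactly which restrictions remain. Suppose that an observer knows a game, but that the agents may also have variants of its actions which carry side payments. The variants are optional, since each original action remains available with its original payoff. The side payments actually made are required to be negligible. Under these conditions, equilibrium play of the larger game is an approximate coarse correlated equilibrium of the observer's game.

For agents who play approximate best replies to weighted frequencies, with long memory and rare mistakes, the answer depends on the shape of memory. Within the class of bounded, nonincreasing forgetting curves with finite mean, Theorem 2 divides agents into two kinds.

- An agent whose curve is geometrically infinitely divisible, such as an exponential or a power law, contributes his coarse correlated equilibrium inequalities and no other restriction.
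- Any other agent, and in particular any agent with bounded memory, contributes no restriction.

Thus with bounded memory every distribution can be approximated, even one concentrated on strictly dominated actions of the observer's game. The enlarged game is fixed over time. It does not depend on the initial history, the distribution of mistakes, or the common scale of memory. The mistakes are history independent, so the source of the result differs from that in Bergin and Lipman [1].

Monderer and Tennenholtz [14] use promises that are never paid to implement outcomes, and Zhang et al. [22] steer no-regret learners with vanishing payments. We borrow the device of unpaid promises, but in those papers the outcomes obtained at no cost are equilibria.

The main step in our proof is to show that mistakes select a steady rotation in a coordination game on a circle. The rotation then does the work of the adversary. This step combines a potential argument, in the spirit of Monderer and Shapley [13], with the comparison of entry and exit costs used by Ellison [5].

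Section 2 gives the model and the theorem. Sections 3 and 4 explain the roles of memory and of mistakes. Section 5 applies the results to exact best replies with bounded memory.

## 2. AVERAGE BEHAVIOR WITH LONG MEMORY

There are $n\ge2$ agents. At each date $k=0,1,2,\dots$ they play a finite game with action sets $B_i$ and payoffs $v_i$, and observe the profile $b_k$. The initial history $(b_{-1},b_{-2},\dots)$ is arbitrary. Given the history, the agents randomize independently.

*Assumption 1.* Agent $i$ has a *forgetting curve* $w_i$. This is a bounded, nonincreasing, right continuous probability density on $[0,\infty)$ with finite mean $m_i$. When the scale of memory is the integer $N$, his *assessed payoff* from action $d$ at date $k$ is

$$\sum_{r\ge1}w_{i,r}\,v_i(d,b_{-i,k-r}),\qquad w_{i,r}=\int_{(r-1)/N}^{r/N}w_i(s)\,ds .$$

Memory is *bounded* if $w_i$ has bounded support. The curve $1_{[0,1)}$ gives *equal weights* to the last $N$ observations. We write $\bar w=\max_i w_i(0)$.

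An action is an *$\eta$-best reply* if its assessed payoff is within $\eta$ of the highest.

*Assumption 2.* Given any history, each agent plans an $\eta$-best reply with probability at least $1-p$.

This allows exact best replies with any treatment of ties. It allows logit replies with small enough noise. It also allows best replies to a large enough sample of the remembered observations, as in [19].

*Assumption 3.* With probability $p>0$, independently of everything else, agent $i$ makes a mistake. He then draws his action from a fixed distribution $\alpha_i$ with full support.

With two agents, equal weights, and exact best replies, this is the model of [3, Section 6] with one agent in each pool. With unbounded memory, mistakes and continuity alone do not ensure a unique invariant distribution (Bramson and Kalikow [2]). We therefore do not use [3, Theorem 3b], and work directly with sample paths.

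Now fix a finite game $G$ with action sets $A_i$, profile set $A$, and payoffs $u_i\in[0,1]$. An *extension* of $G$ is a finite game with $B_i\supseteq A_i$. Each $b_i\in B_i$ is a variant of an underlying action $\hat b_i\in A_i$, with $\hat b_i=b_i$ on $A_i$, and

$$v_i(b)=u_i(\hat b)+\tau_i(b),\qquad \tau_i(b)=0\ \text{ whenever } b_i\in A_i .$$

Side payments may have either sign and need not balance. Let $\mu_T$ be the empirical distribution of $\hat b_0,\dots,\hat b_{T-1}$. Distances between distributions are measured in the $\ell^1$ norm.

**Definition.** A distribution $\mu$ on $A$ is *attainable* if for every $\varepsilon>0$ there are an extension and an $\eta>0$ with the following property. For any $(\alpha_i)$ there are $p_0>0$ and $N_0$ such that, with probability one,

$$\limsup_{T\to\infty}\|\mu_T-\mu\|\le\varepsilon,\qquad \limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}|\tau_i(b_k)|\le\varepsilon\quad\text{for all } i, \tag{1}$$

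for all $0<p\le p_0$, all $N\ge N_0$, all behavior satisfying Assumptions 1–3, and all initial histories.

Note that $N_0$ does not depend on $p$. The limits of long memory and rare mistakes can therefore be taken in either order.

Let $W$ be the distribution with density $w$. We call $w$ *divisible* if for every $q\in(0,1)$ there is a distribution $W_q$ on $[0,\infty)$ with

$$W=qW_q+(1-q)\,W_q*W. \tag{2}$$

This is the geometric infinite divisibility of Klebanov, Maniya, and Melamed [12]. It describes a form of adaptive expectations: the current belief mixes an average of observations with an average of the agent's own earlier beliefs. The following facts are classical (see [18]).

**Lemma 1.** *A curve is not divisible if its tail $W([s,\infty))$ decays faster than every exponential, and in particular if it has bounded support. A positive log-convex curve is divisible.*

*Proof.* See Appendix.

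For example, the curve proportional to $\exp(-s^c)$ is divisible exactly when $c\le1$. The curve proportional to $(1+s)^{-c}$ is divisible for every $c>2$.

**Theorem 2.** *A distribution $\mu$ is attainable if and only if, for every agent $i$ whose curve is divisible,*

$$u_i(\mu)\ge u_i(d,\mu_{-i})\qquad\text{for all } d\in A_i. \tag{3}$$

*The extensions can be chosen so that all side payments, on and off the path, are bounded by a constant depending only on the curves.*

*Proof.* See Appendix.

If all memories are bounded, every distribution is attainable. If all curves are divisible, the attainable distributions are exactly the coarse correlated equilibria of Moulin and Vial [15].

To see the idea, take equal weights, and suppose that the opponent chooses a point which moves steadily around a circle. Let the agent bet on an arc whose length is the distance the point travels in $N$ periods. The best arc, according to his memory, is the one the point has just covered. He expects to win almost surely, but the point is always just leaving his arc. A prize for this bet is highly valued and hardly ever paid. By offering the bet together with any action of $G$, we can induce him to take that action at almost no cost.

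It remains to find the curves for which such a bet exists, and to make the opponent move steadily when he too is learning and making mistakes.

## 3. ASSESSED AND REALIZED PAYOFFS

A *logit reply* with noise $\nu$ chooses actions with probabilities proportional to $\exp(\text{assessed payoff}/\nu)$.

**Lemma 3.** *Suppose that $w_i$ is divisible, that $v_i\in[0,1]$, and that agent $i$ plans logit replies with noise $\nu$. Whatever rules the others follow, with probability one, for every $d\in B_i$,*

$$\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\big[v_i(d,b_{-i,k})-v_i(b_k)\big]\le \nu\log|B_i|+\frac{2\bar w}{\nu N}+p .$$

*Proof.* See Appendix.

The proof combines the potential used in [6] with a convexity inequality of the kind used by Zames and Falb [20]. Since attainability must hold for logit replies, the lemma gives the necessity of (3). It makes no claim about exact best replies.

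For a bounded continuous function $F$ on the line, put

$$K_iF(y)=\int_0^\infty w_i(s)F(y+s)\,ds .$$

Against a point moving at unit speed, a bet placed at offset $y$ pays $F(y)$ and is assessed at $K_iF(y)$.

**Lemma 4.** *If $w_i$ is not divisible, there is a continuous $F$, with the same finite limit at $\pm\infty$, such that*

$$F(0)=0,\qquad K_iF(0)=1,\qquad \sup_{|y|\ge r}K_iF(y)<1\quad\text{for all } r>0 .$$

*Proof.* See Appendix.

Thus the bet that looks best is valued at one and pays nothing. The argument adapts Hunt's [8] characterization of potential kernels by a maximum principle.

## 4. THE ROTATION SELECTED BY MISTAKES

Let $\Theta$ consist of $M$ equally spaced points, including $0$, on the circle $\mathbb R/2\pi\mathbb Z$. Each agent chooses a *label* $\theta_i\in\Theta$ at each date. Put $j(1)=2$ and $j(i)=1$ for $i\ge2$. We shall reward agent $i$ according to

$$\cos(\theta_i-\theta_{j(i)}-\omega m_i),$$

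where $\omega>0$ is small. He then wants to be slightly ahead of agent $j(i)$. This is a circular version of the example in [3, Section 2], where an agent adds one to his forecast.

We measure time in units of $N$ dates, holding the label of date $k$ on the interval $[k/N,(k+1)/N)$. Write $\iota=\sqrt{-1}$ and $\langle x,y\rangle=\operatorname{Re}(x\bar y)$, and define

$$e_i(t)=e^{\iota\theta_i(t)},\qquad x_i(t)=\int_0^\infty w_i(s)\,e_{j(i)}(t-s)\,ds,$$

$$\ell_i(t)=|x_i(t)|-\langle e^{-\iota\omega m_i}e_i(t),x_i(t)\rangle .$$

Then $\ell_i(k/N)$ is the assessed loss from the label at date $k$, relative to the best point of the circle. We impose two conditions at each date $k\ge0$, given the history.

**(C1)** For each $i$, the probability that $\ell_i(k/N)>2\pi/M$ is at most $2p$.

**(C2)** Each pair of labels for agents 1 and 2 has probability at least $(\beta p)^2$.

Fix $\xi\in(0,1)$ and $S>0$. Call a time $t$ *regular* if there is an angle $\phi$ such that:

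- every $\theta_i(t)$ is within $\xi\omega$ of $\phi$;
- every $\theta_i(t-s)$ is within $\xi\omega$ of $\phi-\omega s$, for all $s\in[0,S]$ outside a set of measure at most $\xi$.

Date $k$ is regular if the time $k/N$ is regular.

**Theorem 5.** *For every sufficiently small $\omega>0$ there is an $M$ with the following property. For every $\beta\in(0,1]$ there are $p_0>0$ and $N_0$ such that, if $0<p\le p_0$, $N\ge N_0$, and* (C1) *and* (C2) *hold, then from any initial history the irregular dates have upper density at most $\xi$, with probability one.*

*Proof.* See Appendix.

Without mistakes, labels might remain scattered around the circle, so that beliefs have almost no direction. We show that a short run of suitable mistakes gives beliefs a common direction, which best replies then reinforce. Destroying this coordination takes many more mistakes. Once agents are coordinated, their attempts to stay ahead of one another produce rotation at an almost constant speed.

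## 5. APPLICATIONS

We first express the result in terms of invariant distributions, as in [3, Theorems 3a and 5].

**Proposition 6.** *Suppose that all memories are bounded. Suppose also that agents plan exact best replies, breaking ties by a fixed function of the remembered history. For every $G$, $\mu$, and $\varepsilon>0$ there is an extension with the following property. For any $(\alpha_i)$, all small $p$, and all large $N$, the unique invariant distribution puts the law of $\hat b$ within $\varepsilon$ of $\mu$ and gives $E|\tau_i|\le\varepsilon$ for all $i$. For each such $N$, the same holds for every limit of these distributions as $p\to0$.*

*Proof.* The remembered histories form a finite irreducible Markov chain, so time averages converge to expectations under its invariant distribution. Apply Lemma 1 and Theorem 2. The bounds are uniform in $p\le p_0$ and pass to limits. ∎

In the prisoners' dilemma, mutual cooperation is attainable exactly when neither curve is divisible. In matching pennies with bounded memories, it is attainable that the same player almost always loses.

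The next result involves no side payments. It shows that, with equal weights, the shortfall from the security level can be nearly the whole range of payoffs.

**Proposition 7.** *Suppose that two agents use equal weights, and let $\varepsilon\in(0,1)$. There are a symmetric finite game with payoffs in $[0,1]$ and an $\eta>0$ such that:*

(i) *each agent has a pure action which always pays at least $1-\varepsilon$;*

(ii) *under Assumptions 1–3, for any $(\alpha_i)$, all small $p$, all large $N$, and every initial history, the upper limit of each agent's average payoff is at most $\varepsilon$, with probability one.*

*With a smaller $\eta$, both conclusions hold in a neighborhood of this game.*

*Proof.* See Appendix.

## 6. CONCLUSION

Bounded memory and mistakes make average behavior unique. For agents who reply to weighted frequencies, however, they place no restriction on it that survives the addition of optional actions with negligible realized payments. Lengthening memory does not change this. What matters is the shape of the forgetting curve.

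Our extensions have many actions and are tailored to the curves. The proof also allows waiting times that are exponential in $N$. We leave open how much of the result holds with few actions or over short horizons.

## APPENDIX

We use the martingale strong law throughout: if $X_k$ is bounded and adapted, the averages of $X_k-E(X_k\mid\text{past})$ tend to zero with probability one. Theorem 2 is proved after the results on which it depends.

### Proof of Lemma 1

Iterating (2) with $q=1/2$ gives $W\ge2^{-r}W_{1/2}^{*r}$ for every $r\ge1$. In particular $W_{1/2}$ has no atom at zero, so $c=W_{1/2}([s_0,\infty))>0$ for some $s_0>0$. Hence $W([rs_0,\infty))\ge(c/2)^r$, which proves the first claim.

Kaluza's theorem [10] states that if $(c_r)$ is positive and log-convex, then $c_0/\sum c_rz^r=1-f(z)$, where $f$ has nonnegative coefficients. Apply it to the probabilities $c_r$ proportional to $w(r/N)$, with generating function $g$. The series

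$$g_q=\frac{g}{q+(1-q)g}=\frac{c_0}{q+(1-q)c_0-qf}$$

has nonnegative coefficients summing to one, and $g=qg_q+(1-q)g_qg$.

Place both distributions on the points $r/N$ and let $N\to\infty$. The first converges weakly to $W$. The second is tight, since it is at most $1/q$ times the first. Any of its limit points satisfies (2). ∎

### Proof of Lemma 3

Drop the index $i$. Let $g(t)$ be the vector $(v_i(d,b_{-i,k}))_d$ for $t\in[k/N,(k+1)/N)$, and put $U=W*g$. Then $U(k/N)$ is the vector of assessed payoffs. Define

$$V(U)=\nu\log\sum_d e^{U_d/\nu},\qquad \rho(t)=\nabla V(U(t)).$$

By (2), $q(W_q*g-U)=(1-q)(U-W_q*U)$, and $W_q$ has mean $qm$. By convexity,

$$\rho(t)\cdot\big(U(t)-U(t-s)\big)\ge V(U(t))-V(U(t-s)).$$

The oscillation of $V\circ U$ is at most one, so the integral of the right side over $[0,T]$ is at least $-s$. It follows that

$$\int_0^T\rho\cdot(W_q*g-U)\,dt\ge-(1-q)m .$$

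As $q\to0$ the mean of $W_q$ tends to zero, so $W_q*g\to g$ almost everywhere. Also $\rho\cdot U\ge U_d-\nu\log|B_i|$ and $\int_0^TU_d\ge\int_0^Tg_d-m$. Therefore

$$\int_0^T(g_d-\rho\cdot g)\,dt\le2m+T\nu\log|B_i| .$$

Each $U_d$ is $\bar w$-Lipschitz. Within a date, $\rho$ thus differs from the planned mixed action by at most $2\bar w/(\nu N)$ in $\ell^1$. Mistakes cost at most $p$ per date in expectation. Conditional independence and the strong law complete the proof. ∎

### Proof of Lemma 4

Write $K=K_i$. This is an operator of norm one on $C_0$, the continuous functions vanishing at infinity. Let $O$ be the set of $F\in C_0$ such that $\sup KF>0$ and $F<0$ at every maximizer of $KF$. We first show that if $O$ is empty then $w_i$ is divisible.

Suppose that $O$ is empty, let $r>0$, and put $H=F+rKF$. If $\sup KF>0$, evaluation at a maximizer where $F\ge0$ gives

$$r\sup KF\le\sup H. \tag{4}$$

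If $\sup KF=0$, then (4) holds because $H\in C_0$. Applying (4) to $\pm F$ gives $\|F\|\le2\|H\|$. Thus, whenever $I+rK$ is invertible, its inverse has norm at most 2, and $I+r'K$ is invertible for $|r'-r|<1/2$. Starting from $r=0$, we obtain invertibility for all $r>0$.

By (4), the operator $K(I+rK)^{-1}$ is positive. It commutes with translations, so by the Riesz representation theorem it has the form $H\mapsto\int H(\cdot+s)\,Q(ds)$ for a finite positive measure $Q$. Moreover

$$Q+rQ*W=W .$$

Hence $Q\le W$, and $Q$ has mass $q=1/(1+r)$. The distribution $W_q=Q/q$ satisfies (2).

If $w_i$ is not divisible, $O$ is therefore nonempty. It is also open. Indeed, if $F_r\to F\in O$, the maximizers of $KF_r$ are eventually bounded, and they accumulate only at maximizers of $KF$.

Mazur's theorem [16, Theorem 1.20] states that a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set. Choose $F\in O$ at which $F\mapsto\sup KF$ is differentiable. Each maximizer $y$ gives a subgradient $H\mapsto KH(y)$, and distinct points give distinct functionals. So the maximizer is unique.

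Translate $F$ so that the maximizer is $0$. Then $F(0)<0<KF(0)$, and the function $(F-F(0))/(KF(0)-F(0))$ has the required properties. ∎

### Proof of Theorem 5

Steps 1–4 are deterministic and concern arbitrary Borel paths $e_i$ on the unit circle. Let $h_i$ be the measure on $(0,\infty)$ with $h_i((s,\infty))=w_i(s)$. Almost everywhere,

$$x_i'(t)=\int\big(e_{j(i)}(t)-e_{j(i)}(t-s)\big)\,h_i(ds), \tag{5}$$

so $x_i$ is $2\bar w$-Lipschitz. Put $\Phi=\langle x_1,x_2\rangle$. For $\{i,j\}=\{1,2\}$ define the nonnegative quantities

$$D_i(t)=|x_i(t)|-\langle e_i(t),x_i(t)\rangle,$$

$$R_i(t)=\int\big(|x_i(t)|-\langle e_i(t-s),x_i(t)\rangle\big)\,h_j(ds).$$

Let $D=D_1+D_2$ and $R=R_1+R_2$. By (5), $\langle x_j',x_i\rangle=R_i-w_j(0)D_i$. Hence

$$\Phi'\ge R-\bar wD\ge-\bar wD. \tag{6}$$

Note also that $\min(|x_1|,|x_2|)\ge\Phi$.

**Step 1.** *For each $\delta\in(0,1)$ there are an integer $T$ and a positive $\gamma\le\min(1,\delta/(2\bar w))$ with the following property. If $|x_1|,|x_2|\ge\delta$ on $[0,T]$ and $\int_0^TD\le\gamma$, then $\Phi(T)\ge1-\delta$.*

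Let $n_i=x_i/|x_i|$. On $[0,T]$ we have

$$|e_i-n_i|^2\le 2D_i/\delta,\qquad\int|e_i(t-s)-n_i(t)|^2\,h_j(ds)\le 2R_i(t)/\delta .$$

By (5) and the Cauchy–Schwarz inequality, $|x_j'|^2\le(4\bar w/\delta)(\bar wD_i+R_i)$. By (6), $\int_0^TR\le3$. Therefore

$$\int_0^T\big(|x_1'|^2+|x_2'|^2\big)\,dt\le16\bar w/\delta .$$

Take $T=rs_0$, with $r$ and $s_0$ integers, and cut $[0,T]$ into $r$ intervals of length $s_0$. On one of them both $x_1$ and $x_2$ vary by at most $(16\bar ws_0/(\delta r))^{1/2}$. At its right endpoint $t^*$,

$$|x_j(t^*)-n_i(t^*)|\le2\int_{s_0}^\infty w_j+\frac2\delta\Big(\frac{16\bar ws_0}{\delta r}\Big)^{1/2}+\bar w\Big(\frac{2s_0\gamma}{\delta}\Big)^{1/2}.$$

Choose $s_0$, then $r$, and then $\gamma$, to make this at most $\delta/4$. Then $\Phi(t^*)\ge|x_2(t^*)|-\delta/4\ge1-\delta/2$, and (6) gives the claim.

**Step 2.** *For each $\sigma>0$ there is a $\delta\in(0,1/4]$ with the following property. If $\min(|x_1(t)|,|x_2(t)|)\le2\delta$, then holding $e_1$ and $e_2$ at suitable constant values on $[t,t+\sigma)$ gives $\Phi(t+\sigma)\ge4\delta$.*

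Let $\kappa_i=\int_0^\sigma w_i>0$. Holding $e_j=c_i$ gives $x_i(t+\sigma)=\zeta_i+\kappa_ic_i$, where

$$\zeta_i=\int_0^\infty w_i(s+\sigma)\,e_j(t-s)\,ds .$$

Since $w_i$ is nonincreasing, $|\zeta_i-x_i(t)|\le\kappa_i$. Define

$$\Psi(\zeta_1,\zeta_2)=\max_{|c_1|,|c_2|\le1}\langle\zeta_1+\kappa_1c_1,\ \zeta_2+\kappa_2c_2\rangle .$$

The expression is affine in each $c_i$, so the maximum is attained at unit vectors.

Suppose that $|\zeta_1|\le\kappa_1$. The disc with center $\zeta_2$ and radius $\kappa_2$ contains a point $y\ne0$ which is not a negative multiple of $\zeta_1$. Hence $\Psi\ge\langle\zeta_1,y\rangle+\kappa_1|y|>0$. The same holds if $|\zeta_2|\le\kappa_2$. By continuity and compactness, for small $\delta$ we have $\Psi\ge4\delta$ whenever $|\zeta_1|,|\zeta_2|\le1$ and $|\zeta_i|\le\kappa_i+2\delta$ for some $i$.

**Step 3.** Call a pair of continuous paths $e_1,e_2$ on $\mathbb R$ an *exact solution* if $\Phi\ge1/4$ and $e_i=e^{\iota\omega m_i}x_i/|x_i|$ everywhere, for $i=1,2$.

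*For small $\omega$, every exact solution has $|x_i|\ge1/2$ for all $i\le n$, so the same formula defines $e_i$ for $i\ge3$. As $\omega\to0$,*

$$e_i(t-s)=e_1(t)\exp\big(-\iota\omega s+\iota\,o(\omega)\big), \tag{7}$$

*uniformly over exact solutions, $i\le n$, $t\in\mathbb R$, and $s\in[0,S]$.*

All limits in this step are uniform in $t$ and in the solution. By (5), $e_1$ and $e_2$ are continuously differentiable and $8\bar w$-Lipschitz. Write $e_i=e^{\iota\phi_i}$ and let

$$\Lambda=\sup_{t}\max_{i=1,2}|\phi_i'(t)| .$$

Constant paths would require $e^{\iota\omega(m_1+m_2)}=1$, so $\Lambda>0$ for small $\omega$.

Since $D\to0$, Step 1 gives $\Phi\to1$. Thus, for $\{i,j\}=\{1,2\}$,

$$\int w_i(s)\,|e_j(t-s)-x_i(t)|^2\,ds=1-|x_i(t)|^2\to0. \tag{8}$$

The curve $w_i$ is bounded below near zero, and $e_j$ is Lipschitz. So the oscillation of $e_j$ on intervals of some fixed length tends to zero. The same then holds for every fixed length. By (5) and dominated convergence, $\Lambda\to0$.

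Differentiating under the integral defining $x_i$, and using (8), we obtain

$$\phi_i'(t)=\int w_i(s)\,\phi_j'(t-s)\operatorname{Re}\frac{e_j(t-s)}{x_i(t)}\,ds=(w_i*\phi_j')(t)+o(\Lambda).$$

Take any sequence of solutions with $\omega\to0$, and any sequence of times $t$. The functions $\phi_i'(t+\cdot)/\Lambda$ are bounded by one, and lie within $o(1)$ of $2\bar w$-Lipschitz functions. Along a subsequence they converge locally uniformly to bounded continuous functions satisfying

$$g_1=w_1*g_2,\qquad g_2=w_2*g_1 .$$

The Choquet–Deny theorem [4] says that a bounded continuous function on $\mathbb R$ which is fixed by convolution with a probability density is constant. Applying it to $w_1*w_2$ shows that $g_1$ and $g_2$ are the same constant. Since the sequences were arbitrary,

$$\phi_i'(t-s)=\phi_1'(t)+o(\Lambda),\qquad i=1,2,$$

uniformly for $s$ in bounded sets.

Consequently, for $j=1,2$, the quantity

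$$\Lambda^{-1}\Big|\frac{e_j(t-s)}{e_j(t)}-1+\iota s\phi_1'(t)\Big|$$

tends to zero for each $s\ge0$, and it is at most $2s$. The means are finite, so dominated convergence gives

$$x_i(t)/e_{j(i)}(t)=1-\iota m_i\phi_1'(t)+o(\Lambda)\qquad\text{for every } i\le n .$$

In particular $|x_i|\to1$, and

$$e_i(t)/e_{j(i)}(t)=\exp\big(\iota m_i(\omega-\phi_1'(t))+\iota\,o(\Lambda)\big). \tag{9}$$

Multiply the equations for $i=1$ and $i=2$. The product is one and the exponent tends to zero, so $\phi_1'(t)=\omega+o(\Lambda)$. The same holds for $\phi_2'$. Hence $\Lambda/\omega\to1$, and (7) follows from (9).

**Step 4.** *For every small $\omega$ there are an integer $L$ and a $\gamma_0\in(0,1]$ such that $t$ is regular whenever*

$$\Phi\ge\tfrac14\ \text{ on }[t-L,t+L],\qquad\sum_i\int_{t-L}^{t+L}\ell_i\le\gamma_0,\qquad\max_i\ell_i(t)\le\gamma_0 .$$

Fix $\omega$ so small that Step 3 applies and the angular error in (7) is at most $\xi\omega/2$. If the claim fails, take counterexamples with $t=0$, $L\to\infty$, and $\gamma_0\to0$. Along a subsequence, each $x_i$ converges locally uniformly to some $x_i^*$. Wherever $x_i\ne0$,

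$$\big|e_i-e^{\iota\omega m_i}x_i/|x_i|\big|^2=2\ell_i/|x_i|. \tag{10}$$

For $i=1,2$, it follows that $e_i$ converges locally in $L^2$ to $e_i^*=e^{\iota\omega m_i}x_i^*/|x_i^*|$. Hence $x_i^*=w_i*e_{j(i)}^*$ for all $i$, and the limit is an exact solution.

By Step 3 and (10), every $e_i$ now converges to $e_i^*$, both locally in $L^2$ and at time $0$. By (7), time $0$ is eventually regular, with $\phi=\arg e_1^*(0)$. This is a contradiction.

**Step 5.** We now choose the constants and count mistakes.

Take $(T_1,\gamma_1)$ from Step 1 with $\delta=1/4$. Put $\sigma=\gamma_1/32$ and take $\delta$ from Step 2. Take $(T_2,\gamma_2)$ from Step 1 with this $\delta$, and put

$$D_0=\min\big(\gamma_1/(2T_1),\ \gamma_2/(4T_2)\big).$$

These constants depend only on the curves. Let $\omega$ be small enough for Step 4, with $\omega(m_1+m_2)\le D_0/2$, and take $L$ and $\gamma_0$ from that step. Choose an integer $T_0$, and then $M$, such that

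$$T_0\ge\max\Big(T_1+2T_2+1,\ \frac{4L+2}{\xi}\Big),\qquad\frac{10}M\le\min\Big(\frac{D_0}4,\ \delta,\ \frac{\gamma_0}{2nT_0}\Big).$$

We consider only $N$ and $p$ with $4\bar w/N\le\pi/M$ and $8np\le D_0$.

Call date $k$ *faulty* if some $\ell_i(k/N)$ exceeds $2\pi/M$. This has conditional probability at most $2np$. Throughout a date which is not faulty, $\ell_i\le10/M$ and $D\le D_0$. At all times $\ell_i\le2$ and $D\le4$.

Cut time into blocks of length $T_0$. Below, the endpoints of intervals are *grid times*, meaning multiples of $1/N$.

*Exit.* Call a block *disturbed* if it contains an interval of length $T_1$ on which $\int D>\gamma_1$. Such an interval has more than $\gamma_1N/8$ faulty dates. Given any history, a block is therefore disturbed with probability at most

$$P_N=NT_0\,2^{NT_1}(2np)^{\gamma_1N/8}.$$

Suppose that a block is undisturbed, and that $\Phi(t)\ge1/2$ at a grid time at least $T_1$ before its end. By (6), $\Phi\ge1/4$ on $[t,t+T_1]$. By Step 1, $\Phi(t+T_1)\ge3/4$. Repeat this argument, and use (6) on the last incomplete interval. We find that $\Phi\ge1/4$ for the rest of the block, and $\Phi\ge1/2$ at its end.

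*Entry.* Given any history, the next interval of length $T_2$ satisfies

$$E\int D\le T_2(D_0+8np)\le\gamma_2/2 .$$

So with probability at least $1/2$ it is *quiet*, meaning that $\int D\le\gamma_2$.

From the start of a block, wait for the first grid time at which $\Phi\ge1/2$ or $\min(|x_1|,|x_2|)\le2\delta$. If the first interval of length $T_2$ is quiet, this time occurs within it. Otherwise both moduli would stay above $\delta$ throughout the interval, and Step 1 would give $\Phi\ge1/2$ at its end.

If $\Phi<1/2$ at this time, let agents 1 and 2 hold the labels nearest to the values in Step 2 for $\lceil\sigma N\rceil$ dates. By (C2), this has probability at least $(\beta p)^{2\sigma N+2}$. Afterwards

$$\Phi\ge4\delta-2\pi/M-4\bar w/N\ge2\delta .$$

If the next interval is quiet, (6) keeps $\Phi\ge\delta$ on it, and Step 1 gives $\Phi\ge1/2$ at its end.

Thus, from any history, $\Phi$ is at least $1/2$ at some grid time in the first $2T_2+1$ units of the block, with probability at least

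$$Q_N=\tfrac14(\beta p)^{\gamma_1N/16+2}.$$

*Frequencies.* Let $I_r$ be the indicator that $\Phi<1/2$ at the start of block $r$. The two estimates give

$$E(I_{r+1}\mid\text{history at the start of block }r)\le(1-Q_N)I_r+P_N .$$

By the strong law, the upper limit of the averages of $I_r$ is at most $P_N/Q_N$. If $p_0<1$ is small enough, then for all $p\le p_0$,

$$P_N/Q_N\le4NT_0\,\beta^{-2}\,p^{\gamma_1N/32-2}.$$

This tends to zero as $N\to\infty$, uniformly in $p\le p_0$.

By Markov's inequality, a block has more than $\gamma_0N/(4n)$ faulty dates with conditional probability at most $8n^2pT_0/\gamma_0$. Consider an undisturbed block with $I_r=0$ and at most that many faulty dates. On it, $\Phi\ge1/4$ and $\sum_i\int\ell_i\le\gamma_0$. By Step 4, each date which is not faulty, and is at least $L$ from both ends, is regular. The fraction of irregular dates in the block is then at most $(2L+1)/T_0\le\xi/2$.

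With probability one, the upper density of irregular dates is therefore at most

$$\xi/2+P_N/Q_N+P_N+8n^2pT_0/\gamma_0 .$$

Choosing $p_0$, and then $N_0$, makes this at most $\xi$. ∎

### Proof of Theorem 2

*Necessity.* Suppose that $\mu$ is attainable and that $w_i$ is divisible. Fix $\varepsilon$, the corresponding extension and $\eta$, and any mistake distributions.

Choose $p$ small. Let all agents use logit replies with noise $\nu$ so small that $|B_l|e^{-\eta/\nu}\le p$ for all $l$. Then Assumption 2 holds. Apply Lemma 3 after rescaling $v_i$. Taking $p$ and $\nu$ small, and then $N$ large, makes the resulting bound at most $\varepsilon$.

An action $d\in A_i$ pays exactly $u_i(d,\hat b_{-i})$. So (1) gives $u_i(d,\mu_{-i})-u_i(\mu)\le3\varepsilon$. Since $\varepsilon$ is arbitrary, (3) follows.

*Sufficiency.* Let $\mu$ satisfy the stated inequalities, and let $\varepsilon\in(0,1)$. Take $F_i=0$ if $w_i$ is divisible, and take $F_i$ from Lemma 4 otherwise. In both cases

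$$u_i(\mu)+K_iF_i(0)\ge u_i(d,\mu_{-i})\qquad\text{for all } d\in A_i. \tag{11}$$

Put $\lambda=\varepsilon/10$ and $C=3+\max_i\|F_i\|$. Choose $\delta\in(0,\varepsilon/(60C)]$ so small that, for all $i$,

$$K_iF_i(y)\ge K_iF_i(0)-4\delta\quad\text{implies}\quad|F_i(y)|\le\lambda. \tag{12}$$

**(i) A schedule and a family of bets.** We shall choose $P_0$, $S$, $\xi\le\delta$, and $\omega$, in that order. Then $M$ is given by Theorem 5.

Cut the circle into equal arcs of length $\omega P$, where $P\in[P_0/2,P_0]$. Cut each arc, in the same way, into pieces of relative lengths $\mu(a)$, for $a\in A$. Let $a(\theta)$ be the profile whose piece contains $\theta$. Call a date *synchronized* if $a(\theta_1)=\dots=a(\theta_n)$.

Write $[\theta]$ for the representative of $\theta$ in $(-\pi,\pi]$, and put

$$f_i(c,\theta)=F_i([c-\theta]/\omega),\qquad c,\theta\in\Theta .$$

The parameters can be chosen so that the following hold at every regular date, for all $i$ and $l$. Here $y_c=[c-\phi]/\omega$.

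(a) Agent $i$ gives weight at most $\delta$ to past dates which were not synchronized.

(b) His weighted distribution of past values of $a(\theta_l)$ is within $\delta$ of $\mu$.

(c) For every $c$, his weighted average of past values of $f_i(c,\theta_{j(i)})$ is within $\delta$ of $K_iF_i(y_c)$. The current value is within $\delta$ of $F_i(y_c)$. Some $c$ has $K_iF_i(y_c)\ge K_iF_i(0)-\delta$.

To check (a) and (b), let $g$ be $P$-periodic with values in $[0,1]$ and mean $\bar g$. Then

$$\Big|\int w_ig-\bar g\Big|=\Big|\int h_i(ds)\int_0^s(g-\bar g)\Big|\le\bar wP .$$

So the weighted distribution of $a(\phi-\omega s)$ is within $|A|\bar wP_0$ of $\mu$.

At lag $s$, all the profiles $a(\theta_l)$ equal $a(\phi-\omega s)$, except in three cases: $s>S$; $s$ lies in the exceptional set allowed by regularity; or $\phi-\omega s$ is within $\xi\omega$ of the end of a piece. These lags have total weight at most

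$$\int_S^\infty w_i+\bar w\xi+\Big(\frac{4\xi|A|}{P_0}+\bar wP_0\Big),$$

which our order of choices makes as small as we wish.

To check (c), suppose that $\theta$ is within $\xi\omega$ of $\phi-\omega s$, where $0\le s\le S$. Then $c-\theta\equiv\omega y$ for some $y$ within $\xi$ of $y_c+s$. Either $[c-\theta]/\omega=y$, or both numbers have absolute value at least $\pi/\omega-S-1$.

Now $F_i$ is uniformly continuous and has the same limit at both ends. So $f_i(c,\theta)-F_i(y_c+s)$ is uniformly small when $\xi$ and $\omega$ are small. Integrating over $s$ gives the first claim, since the excluded lags have small weight. Taking $s=0$ gives the second. Taking $c$ to be a current label gives $|y_c|\le\xi$, and hence the third.

**(ii) The extension.** Write $j=j(i)$ and

$$r_i(\theta_i,\theta_j)=\lambda\big(1+\cos(\theta_i-\theta_j-\omega m_i)\big).$$

Agent $i$ has three kinds of action.

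| Action | Label | Underlying action | Payoff $v_i$ |
|---|---|---|---|
| original action $d\in A_i$ | $0$ | $d$ | $u_i(d,\hat b_{-i})$ |
| labeled action $(\theta_i,d)\in\Theta\times A_i$ | $\theta_i$ | $d$ | $u_i(d,\hat b_{-i})+r_i$ |
| contract $(\theta_i,c)\in\Theta\times\Theta$ | $\theta_i$ | $a_i(\theta_i)$ | $u_i(a(\theta_j))+f_i(c,\theta_j)+\lambda+J_i+r_i$ |

Here $J_i=1$ if some other agent does not choose a contract, and $J_i=0$ otherwise. This is an extension of $G$, and $|\tau_i|\le C$ everywhere. Put $\eta=\min(\delta,\lambda\pi/M)$.

In the last two rows, the agent's own label affects his payoff only through $r_i$. An original action $d$ is weakly dominated by $(0,d)$. The label of any $\eta$-best reply therefore satisfies

$$\ell_i\le\pi/M+\eta/\lambda\le2\pi/M .$$

This gives (C1). Assumption 3 gives (C2), with $\beta$ the smallest probability in $\alpha_1$ and $\alpha_2$. So Theorem 5 applies.

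**(iii) Choices at a regular date.** At every past date, and for every $d\in A_i$,

$$u_i(d,\hat b_{-i})\le u_i(d,a_{-i}(\theta_j))+J_i+1_{\{\text{not synchronized}\}}.$$

Indeed, the two payoffs coincide when both indicators are zero. By (a), (b), (c), and (11), the assessed payoff of the best contract with label $\theta_i$ exceeds that of $(\theta_i,d)$ by at least

$$u_i(\mu)-u_i(d,\mu_{-i})+K_iF_i(0)+\lambda-4\delta\ \ge\ \lambda-4\delta\ >\ \eta .$$

Every $\eta$-best reply is therefore a contract. By (c), its bet satisfies $K_iF_i(y_c)\ge K_iF_i(0)-4\delta$. By (12) and (c), the realized value of the bet satisfies $|f_i|\le\lambda+\delta\le2\lambda$.

**(iv) Time averages.** For a bounded sequence $g_k$, the time averages of $g_k$ and of $\sum_rw_{i,r}g_{k-r}$ differ by a quantity tending to zero. Combine this with (a), (b), and Theorem 5. With probability one, the unsynchronized dates have upper density at most $\delta+\xi$. Likewise, the empirical distribution of $a(\theta_1)$ is asymptotically within $\delta+2\xi\le3\delta$ of $\mu$.

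Reduce $p_0$ so that $2np_0\le\delta$. Outside a set of dates of upper density at most $4\delta$, the date is regular and synchronized, and everyone plays an $\eta$-best reply. At such a date $\hat b=a(\theta_1)$ and $J_i=0$, so

$$|\tau_i|=|f_i+\lambda+r_i|\le5\lambda .$$

The two upper limits in (1) are consequently at most $11\delta$ and $5\lambda+4\delta C$. Both are at most $\varepsilon$. ∎

### Proof of Proposition 7

Put $\lambda=\varepsilon/10$. Let $F(y)=\min(1,\,y/\lambda,\,(1-y)/\lambda)$ on $[0,1]$, and let $F=0$ elsewhere. Then $KF(y)=\int_y^{y+1}F$ has its unique maximum, $1-\lambda$, at $y=0$, where $F(0)=0$.

Choose $\delta\le\lambda/4$ satisfying (12). As in the preceding proof, choose $S$, $\xi\le\delta$, $\omega$, and $M$ so that (c) and Theorem 5 hold, and define $f$ and $r_i$.

An action is a label together with either a bet $c\in\Theta$ or a safe option. The payoffs are, respectively,

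$$(1-2\lambda)f(c,\theta_j)+r_i\qquad\text{and}\qquad(1-2\lambda)^2+r_i .$$

The game is symmetric and its payoffs lie in $[0,1]$. The safe option always pays at least $1-4\lambda$, which gives (i).

Put $\eta=\min(\delta/2,\lambda\pi/M)$. Conditions (C1) and (C2) hold as before. At a regular date, the best bet is assessed above the safe option by at least $(1-2\lambda)(\lambda-2\delta)>\eta$. An $\eta$-best reply is therefore a bet, and by (c) it has $KF(y_c)\ge KF(0)-4\delta$. Its realized payoff is at most $4\lambda$.

The dates which are irregular, or at which the agent does not play an $\eta$-best reply, have upper density at most $\xi+2p$. For small $p$, the upper limit of his average payoff is thus at most $5\lambda=\varepsilon/2$, which gives (ii).

Finally, suppose that every payoff is changed by at most $\eta/4$. An $\eta/2$-best reply in the new game is an $\eta$-best reply in the old one. So both bounds hold with an additional error of $\eta/4$, and (i) and (ii) remain true. ∎
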